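# Approximate Dynamic Programming with Dithered Slopes: A Dimension-Free Guarantee for Integer Network Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming for fleet problems replaces the cost-to-go by a separable piecewise linear function, so that every decision is an integer network flow. The true cost-to-go is not separable. We show that the stochastic hybrid learning algorithm (SHLA) of Zhou, Cai and Zhuo acquires a dimension-free guarantee when its slopes are perturbed by fresh uniform noise.

Consider a multistage network program with bounded stocks and complete, Lipschitz recourse. A nested form of the dithered algorithm yields an integer policy. Up to a vanishing learning error, its expected cost is at most that of the best fractional policy whose stocks are disturbed by independent errors of ±κ units, where κ is an absolute constant. Suppose also that demands are independent and Poisson with rate at least λ at every location, that the networks after the first stage are uncapacitated, and that costs are nonnegative and grow by a factor of at most β when a flow is reversed. Then the approximation ratio is 1 + O(β/λ), for any number of locations and stages. The computational effort is exponential in the number of stages.

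The order 1/λ cannot be improved in polynomial time unless P = NP, even for two-stage programs. Without dithering, SHLA can lose a factor of order √(n/λ) on a star with n locations, so the convergence theorem claimed for it fails.

**Keywords:** stochastic programming, piecewise linear approximation, network recourse, approximate dynamic programming, convex order

## 1. Introduction

A shipping line must decide where to place its empty containers before it knows where they will be needed, and it faces the same decision every week. Each decision is a network flow, which is easy to compute once the future value of a container at each port is known. The difficulty is that this value depends on the stocks at all the other ports. A common remedy is to ignore the dependence and learn one piecewise linear function per port. This paper bounds the loss of such a method.

### 1.1 Motivation

Separable piecewise linear approximations preserve the network structure and return integer decisions. They perform remarkably well in experiments on nonseparable problems [3, 4]. Zhou, Cai and Zhuo [1], following [2], single out the explanation of this performance as an open question. Their answer is that SHLA, which adds learned linear corrections to a fixed piecewise linear function with integer breakpoints, converges to the optimum under network recourse [1, Theorem 3].

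We show that this statement fails. When locations pool their stock, they receive almost the same price signal. They then cross their breakpoints together, and n errors of one unit add up to an error of order n.

A small change repairs the algorithm. Before each flow problem is solved, we shift the slopes at each location by an independent uniform variable whose range is the gap between consecutive slopes. We call the result *dithered SHLA* (DiSHLA). Flow constraints make its rounding errors dependent. Nevertheless, we prove that for every convex cost these errors are no worse than independent errors of bounded size.

### 1.2 Literature review

We consider the problem

$$\min\ E\Big[\sum_{t=1}^{T} C_t(x_{t-1},x_t)+Q(x_T)\Big]. \tag{1}$$

The vector $x_t\in\mathbb R^n$ lists the stocks at the $n$ locations after decision $t$. It may depend on the history $H_t=(\omega_1,\dots,\omega_t)$, where $\omega_1$ is deterministic. A policy is *integer* if all $x_t$ lie in $\mathbb Z^n$; *fractional* policies are free of this restriction. The recourse function $Q$ depends on $H_{T+1}$. The case $T=1$ is the two-stage program.

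The stage cost $C_t(r,x)$ is the minimum cost of a flow in a directed network that depends on $H_t$. The network has linear costs, integer supplies, and integer or infinite arc bounds. In addition, $r_i$ units enter at its $i$-th input node and $x_i$ units leave at its $i$-th output node. One *outside node*, with no balance constraint, is allowed. The initial stock is counted among the supplies, so $C_1(r,x)=C_1(x)$.

Earlier methods fall into four groups.

The first group uses cutting planes. It includes the L-shaped method [6], stochastic dual dynamic programming [7] and its integer version [8]. The cuts destroy the network structure, so integer decisions require integer programming.

The second group uses stochastic subgradients. Lan and Zhou [9] nest such methods to solve continuous multistage programs, and we borrow this organization. Random perturbation of a linear objective is the follow-the-perturbed-leader method [10]. Our Lemma 4 uses its interpretation as smoothing [11].

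The third group passes through a continuous problem. Dependent rounding turns a given fractional point into an integer one with Chernoff bounds [12]. Epstein and Ma [13] use rounding to obtain a tight constant factor for reward-maximizing inventory placement. For integer second stages, [14] gives additive errors that decrease as the demand densities flatten.

The fourth group uses separable approximations. SHAPE [5] converges with strongly convex approximations, but its iterates are fractional. Powell, Ruszczyński and Topaloglu [4] prove that piecewise linear approximations converge when the objective is itself separable, and observe near-optimal results when it is not. SHLA [1, 2] is the piecewise linear form of SHAPE.

We know of no earlier guarantee for integer policies in nonseparable repositioning problems whose ratio tends to one uniformly over networks and horizons.

### 1.3 Contributions of the algorithm

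1. For bounded stocks and complete, Lipschitz recourse, DiSHLA does as well as the best fractional policy with errors of $\pm\kappa$ units, up to a learning error (Theorem 1). No independence or smoothness is needed. For $T=1$, after $K$ iterations,
$$E[C_1(x)+Q(x)]\le\min_y\{C_1(y)+E\,Q(y+\kappa\varepsilon)\}+O\big(\sqrt{\log K/K}\big),$$
where $\varepsilon$ is a vector of independent fair signs. The last term depends on the instance, but $\kappa$ does not.

2. For uncapacitated repositioning with Poisson rates at least $\lambda$ and cost asymmetry at most $\beta$, the ratio is $1+O(\beta/\lambda)$, independently of $n$ and $T$ (Theorem 3). This includes closed fleets whose origin–destination rates satisfy a mixing condition.

3. The order $1/\lambda$ is optimal for polynomial-time algorithms unless P = NP (Theorem 4).

4. SHLA has an unbounded ratio on stars, for every curvature and centre of the initial parabolas used in [1] (Theorem 5).

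Section 2 describes and analyzes the algorithm. Section 3 treats repositioning, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Description and convergence analysis of DiSHLA for general stochastic network programs

### 2.1 Description of DiSHLA

We use the following notation.

- $\mathcal A$ is the space of stocks. It is $\mathbb R^n$ in an *open* system, and a hyperplane of fixed integer total stock in a *closed* one.
- $P$ is any fixed linear projection onto the directions of $\mathcal A$. In an open system it is the identity.
- $\mathcal X_t$ is the set of feasible outputs at stage $t$.
- $\psi$ is the piecewise linear interpolation of $u^2/2$ at the integers.
- $\rho>0$ is the curvature of the approximation, and $K\ge2$ is the number of iterations.

Norms are Euclidean unless marked otherwise. Subgradients of functions on $\mathcal A$ are taken parallel to $\mathcal A$, and all selections are measurable. The procedure receives a stage, an integer stock and a history. It returns a decision and a price vector.

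**Procedure DiSHLA$(t,r,H_t)$.**

*Step 1.* If $t=T+1$, return a subgradient of $Q$ at $r$ as the price. Otherwise choose $z^0\in\mathcal X_t$ and set
$$\widehat Q^0(x)=\rho\sum_i\big(\psi(x_i)-z^0_ix_i\big). \tag{2}$$
Perform Steps 2–4 for $k=0,\dots,K-1$.

*Step 2.* Draw $\xi^k$ uniformly from $(-\frac12,\frac12)^n$. Find an integer minimizer $x^k$ of
$$C_t(r,x)+\widehat Q^k(x)-\rho(\xi^k)^{\top}x .$$

*Step 3.* Draw a fresh sample of $\omega_{t+1}$ given $H_t$. Let $g^k$ be the price returned by DiSHLA$(t+1,x^k,H_{t+1})$.

*Step 4.* Choose any $\widehat q^k\in\partial\widehat Q^k(x^k)\subset\mathbb R^n$. With $\alpha_k=1/(k+1)$, set
$$\widehat Q^{k+1}(x)=\widehat Q^k(x)+\alpha_k(g^k-\widehat q^k)^{\top}x .$$

*Step 5.* Return one of $x^0,\dots,x^{K-1}$, chosen uniformly, as the decision. Return as the price a subgradient $p$ at $r$ of
$$h(r')=\min_y\{C_t(r',y)+\bar g^{\top}y\},\qquad \bar g=\frac1K\sum_k g^k .$$

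Step 2 is a flow problem with convex arc costs and integer breakpoints, so it has an integer optimal solution. The price in Step 5 comes from the node potentials of one more flow problem. A call uses at most $3K^T$ flow problems and $K^T$ subgradients of $Q$. For $T=1$ and $\xi^k=0$, Steps 2–4 are SHLA.

The *DiSHLA policy* calls the procedure with fresh randomness at each stage and implements the returned decision.

### 2.2 Convergence analysis of DiSHLA

We make three assumptions.

**(A.1)** For $r\in\mathcal A$, the function $C_t(r,\cdot)$ is finite exactly on a nonempty set $\mathcal X_t\subset\mathcal A$ that does not depend on $r$. All the sets $\mathcal X_t$ lie in a fixed set of diameter at most $R-\sqrt n$.

**(A.2)** The function $Q$ is convex on $\mathcal A$. Both $Q$ and $C_t(\cdot,x)$, for $x\in\mathcal X_t$, are $G$-Lipschitz on $\mathcal A$.

**(A.3)** For each $r\in\mathcal A$, the variables $Q(r)$ and $\max_{x\in\mathcal X_t}|C_t(r,x)|$ are integrable.

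In an open system, the conditions on $C_t$ in (A.1) and (A.2) hold for solvable stage problems when storage is bounded and units can be leased or released at a bounded price at each input node. Costs, supplies and capacities may all be random.

Let $\varepsilon$ be a vector of independent fair signs, independent of everything else. Define $V_{T+1}=Q$ and
$$V_t(r)=\min_{y\in\mathcal X_t}\Big\{C_t(r,y)+E\big[V_{t+1}(y+\kappa P\varepsilon)\mid H_t\big]\Big\}. \tag{3}$$
These functions are convex on $\mathcal A$, because $C_t$ is jointly convex. The number $V_1$ is the optimal fractional cost when each chosen stock is disturbed by $\kappa P\varepsilon$.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, under (A.1)–(A.3), the DiSHLA policy is integer and has expected cost at most $V_1+T\Delta_K$, where*
$$\Delta_K=\tfrac32\rho R^2+\frac{(2G+\rho R)^2(1+\ln K)}{\rho K}.$$
*For $\rho=(G/R)\sqrt{(1+\ln K)/K}$, we have $\Delta_K\le11\,GR\sqrt{(1+\ln K)/K}$.*

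The proof needs two known results and four lemmas. For a random vector $W$ and a finite nonempty set $A$, put $M_W(A)=E\max_{a\in A}a^{\top}W$. Let $Z$ be a standard Gaussian vector.

**Theorem 2.** *There is an absolute constant $L$ such that the following hold in every dimension.*

*(i) (Talagrand [16].) If $Ee^{a^{\top}W}\le e^{4\|a\|^2}$ for all $a$, then $M_W(A)\le LM_Z(A)$.*

*(ii) (Bednorz and Latała [17].) There are finite sets $A_1,A_2$ with $A\subset A_1+A_2$, $\max_{a\in A_1}\|a\|_1\le LM_\varepsilon(A)$ and $M_Z(A_2)\le LM_\varepsilon(A)$.*

For the lemmas, fix one call of the procedure. Write $C=C_t(r,\cdot)$, $\mathcal X=\mathcal X_t$ and $S=\mathcal X\cap\mathbb Z^n$. Each $\widehat Q^k$ has the form (2) with a centre $z^k$, and
$$\widehat q^k=\rho(x^k+\zeta^k-z^k),\qquad z^{k+1}=z^k-\frac{\alpha_k}{\rho}(g^k-\widehat q^k) \tag{4}$$
for some $\zeta^k\in[-\frac12,\frac12]^n$.

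Let $X(w)$ minimize
$$\ell(x,w)=C(x)+\tfrac\rho2\|x-w\|^2$$
over $x\in S$. It is unique outside the finitely many *tie hyperplanes* $\{w:\ell(x,w)=\ell(x',w)\}$, $x\ne x'$. Step 2 returns $x^k=X(z^k+\xi^k)$. For $\xi$ uniform on $(-\frac12,\frac12)^n$, put
$$m(z)=EX(z+\xi),\qquad c(z)=EC(X(z+\xi)).$$
Let $I_z$ be the open unit cube centred at $z$. An *$i$-segment* is the intersection of $I_z$ with a line parallel to the unit vector $e_i$. The coordinates of $\xi$ other than $\xi_i$ select a random $i$-segment.

Lemma 1 describes the jumps of $X$. Lemmas 2 and 3 control the rounding error, and Lemma 4 controls the learning error.

**Lemma 1.** *For every $z\in\mathbb R^n$:*

*(a) $\|X(w)-X(w')\|_\infty\le2$ for $w,w'\in I_z$.*

*(b) On almost every $i$-segment, apart from finitely many points, $X$ is constant or has a single jump $v_i$ as $w_i$ increases. This jump equals $e_i$ or $e_i-e_j$ for some $j\ne i$. We put $v_i=0$ if there is no jump.*

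*(c) Let $\sigma_i(x,x')$ be the probability that the $i$-segment jumps from $x$ to $x'$. If $x'=x+e_i-e_j$, then $\sigma_i(x,x')=\sigma_j(x',x)$.*

*Moreover, (d) the map $m$ is 2-Lipschitz.*

**Proof.** We first recall the exchange property of flows [15]. Let $x,x'\in S$ with $x'_i>x_i$, and take integer optimal flows for both. Decompose their difference into unit paths and cycles that agree with it in sign on every arc. Some path ends at output $i$. It starts at the outside node or at an output $j$ with $x'_j<x_j$. Put $v=e_i$ or $v=e_i-e_j$ accordingly.

Adding this path to the first flow and subtracting it from the second preserves feasibility and total cost. Hence $C(x+v)+C(x'-v)\le C(x)+C(x')$. Also $v^{\top}(x'-x-v)\ge x'_i-x_i-1$. For $f=C/\rho+\frac12\|\cdot\|^2$, these facts give
$$f(x+v)+f(x'-v)\le f(x)+f(x')-(x'_i-x_i-1). \tag{5}$$

The point $X(w)$ minimizes $f(x)-w^{\top}x$. If $x=X(w)$ and $x'=X(w')$, then $f(x+v)-f(x)\ge w^{\top}v$ and $f(x'-v)-f(x')\ge-w'^{\top}v$. By (5),
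$$x'_i-x_i-1\le(w'-w)^{\top}v. \tag{6}$$
On $I_z$ the right side is less than 2, which proves (a).

For (b), let $w'=w+ue_i$ with $0<u<1$. Suppose the minimizers $x$ and $x'$ are unique and different. Adding their strict optimality inequalities gives $x'_i>x_i$, and (6) then gives $x'_i=x_i+1$. If $x'\ne x+v$, compare $x$ with $x'-v$ at $w$, and $x'$ with $x+v$ at $w'$. This yields
$$f(x+v)+f(x'-v)-f(x)-f(x')>(w-w')^{\top}(x'-x-v)=0,$$
contrary to (5). So $x'=x+v$. Two jumps on one segment would raise coordinate $i$ by two, which has just been excluded. Almost every segment meets the tie hyperplanes in finitely many points, so (b) follows.

For (c), let $\Gamma$ be the set of points of $I_z$ that lie on exactly one tie hyperplane and near which $X$ equals $x$ on one side and $x'$ on the other. This hyperplane is the one defined by $x$ and $x'$. Its normal is $e_i-e_j$, and $x'$ is chosen on the side where $w_i-w_j$ is larger.

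Almost every segment avoids the intersections of distinct tie hyperplanes. Thus, up to null sets, an $i$-segment jumps from $x$ to $x'$ exactly when it meets $\Gamma$. Likewise, a $j$-segment jumps from $x'$ to $x$ exactly when it meets $\Gamma$. Both probabilities equal the area of $\Gamma$ divided by $\sqrt2$.

For (d), $m$ is the average of a bounded function over a moving cube. It is therefore Lipschitz, and $\partial_im(z)=Ev_i$ for almost every $z$. By (b) and (c), its Jacobian is symmetric with absolute column sums at most 2. Its operator norm is at most 2. □

Part (b) says that one location disturbs at most one other. Part (c) gives the converse on average: a location is disturbed by at most one other. These facts take the place of negative correlation, which exchange properties alone do not provide. For example, negative correlation fails for minimum spanning trees with independent weights [20].

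**Lemma 2.** *The rounding error $W=X(z+\xi)-m(z)$ satisfies $\|W\|_\infty\le2$ and $Ee^{a^{\top}W}\le e^{4\|a\|^2}$ for all $a\in\mathbb R^n$.*

**Proof.** The first bound follows from Lemma 1(a). For the second, suppose first that $\|a\|_\infty\le\frac12$. Put $Y=e^{a^{\top}X(z+\xi)}$ and $\operatorname{Ent}Y=E[Y\ln Y]-EY\ln EY$.

We use two standard facts [21, Chapters 4 and 6]. Entropy is subadditive over independent coordinates. Also, $\operatorname{Ent}e^U\le\frac{b^2}{8}Ee^U$ when $U$ takes values in an interval of length $b$. By Lemma 1(b),
$$\operatorname{Ent}Y\le\frac18\sum_iE\big[(a^{\top}v_i)^2Y\big]\le\frac14\|a\|^2EY+\frac14\sum_ja_j^2\sum_{i\ne j}E\big[Y\mathbf 1\{v_i=e_i-e_j\}\big].$$

Across a jump, $Y$ changes by a factor of at most $e$. Summing over pairs $x'=x+e_i-e_j$ and using Lemma 1(c), we get
$$\begin{aligned}E\big[Y\mathbf 1\{v_i=e_i-e_j\}\big]&\le\sum_x\sigma_i(x,x')\max\{e^{a^{\top}x},e^{a^{\top}x'}\}\\&\le e\sum_x\sigma_j(x',x)\min\{e^{a^{\top}x},e^{a^{\top}x'}\}\\&\le e\,E\big[Y\mathbf 1\{v_j=e_j-e_i\}\big].\end{aligned}$$
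For fixed $j$, the last events are disjoint as $i$ varies. Therefore
$$\operatorname{Ent}Y\le\tfrac{1+e}{4}\|a\|^2EY\le\|a\|^2EY.$$

Applied to $ua$ with $0<u\le1$, this says that $u^{-1}\ln Ee^{ua^{\top}W}$ has derivative at most $\|a\|^2$. Its limit at $u=0$ is zero, so $Ee^{a^{\top}W}\le e^{\|a\|^2}$.

For general $a$, write $a=a'+a''$, where $a''$ contains the coordinates of absolute value greater than $\frac12$. Then $|a''^{\top}W|\le2\|a''\|_1\le4\|a''\|^2$. Apply the first case to $a'$. □

Write $U\le_{cx}U'$ if $E\Phi(U)\le E\Phi(U')$ for every finite convex function $\Phi$.

**Lemma 3.** *With $\kappa=2L+L^2$, the rounding error satisfies $W\le_{cx}\kappa\varepsilon$ for every $z$.*

**Proof.** We adapt the tensorization argument of Liu [18] and van Handel [19]. Let $\mathbf W=(W^1,\dots,W^N)$ consist of independent copies of $W$. It satisfies both bounds of Lemma 2. For finite nonempty $A\subset\mathbb R^{nN}$, Theorem 2 gives
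$$M_{\mathbf W}(A)\le2\max_{a\in A_1}\|a\|_1+LM_Z(A_2)\le\kappa M_\varepsilon(A). \tag{7}$$

Since $W$ and $\varepsilon$ take finitely many values, we may assume that $\Phi(w)=\max_l(a_l^{\top}w+b_l)$ with finitely many pieces. Let $l(w)$ be a maximizing index and put $\bar b=Eb_{l(W)}$. For $\tau>0$, define
$$A=\Big\{(a_{l_1},\dots,a_{l_N}):\ \sum_jb_{l_j}\ge N(\bar b-\tau)\Big\}.$$
This set is nonempty. By the law of large numbers, the indices $l(W^j)$ satisfy its constraint with probability tending to one. As $W$ is bounded,
$$\liminf_{N\to\infty}M_{\mathbf W}(A)/N\ge E\Phi(W)-\bar b.$$
The definition of $A$ also gives $\kappa M_\varepsilon(A)/N\le E\Phi(\kappa\varepsilon)-\bar b+\tau$. Use (7) and let $\tau\to0$. □

**Lemma 4.** *If $\|g^k\|\le G$ for all $k$, then for every outcome of the call,*
$$\frac1K\sum_{k}\big[c(z^k)+(g^k)^{\top}m(z^k)\big]\le\min_{y\in\mathcal X}\{C(y)+\bar g^{\top}y\}+\Delta_K .$$

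**Proof.** Fix the outcome and $y\in\mathcal X$. An optimal flow for $y$ is a convex combination of integer flows. Hence there is a random point $Y\in S$, independent of $\xi$, with $EY=y$ and $EC(Y)=C(y)$. Define
$$U(z)=E\big[\ell(Y,z+\xi)-\ell(X(z+\xi),z+\xi)\big]\ge0 .$$
Its gradient is $\rho(m(z)-y)$, which is $2\rho$-Lipschitz by Lemma 1(d).

By (4), for $k\ge1$ the centre $z^k$ is the average of $x^j+\zeta^j-g^j/\rho$ over $j<k$. Thus $\|\widehat q^k\|\le G+\rho R$, and this also holds for $k=0$. Writing $m^k=m(z^k)$, we obtain
$$U(z^{k+1})\le U(z^k)-\alpha_k(m^k-y)^{\top}(g^k-\widehat q^k)+\alpha_k^2(2G+\rho R)^2/\rho. \tag{8}$$

Expand the squares in $U$ around $y$. With $X=X(z+\xi)$,
$$U(z)=C(y)-c(z)+\rho(m(z)-y)^{\top}(z-y)+\tfrac\rho2E\big[\|Y-y\|^2-\|X-y\|^2+2(X-y)^{\top}\xi\big].$$
The bracket is at most $\|Y-y\|^2+\|\xi\|^2\le R^2$. Moreover, $(m^k-y)^{\top}(x^k+\zeta^k-y)\le R^2$. The formula for $\widehat q^k$ in (4) now gives
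$$(m^k-y)^{\top}\widehat q^k\le C(y)-c(z^k)-U(z^k)+\tfrac32\rho R^2 .$$
Insert this in (8) and multiply by $k+1$:
$$c(z^k)-C(y)+(g^k)^{\top}(m^k-y)\le kU(z^k)-(k+1)U(z^{k+1})+\tfrac32\rho R^2+\frac{(2G+\rho R)^2}{\rho(k+1)}.$$
Sum over $k$ and use $U\ge0$. □

**Proof of Theorem 1.** The function $h$ in Step 5 is convex and $G$-Lipschitz. So all prices have norm at most $G$, and Lemma 4 applies to every call.

Given $H_t$ and an integer stock $r$, let $J_t(r)$ be the expected remaining cost of the policy, with $J_{T+1}=Q$. Let $\bar p_t(r)$ be the expected price returned by the procedure. We prove by backward induction that
$$J_t(r)+\bar p_t(r)^{\top}(r'-r)\le V_t(r')+(T+1-t)\Delta_K\quad\text{for all }r'\in\mathcal A. \tag{9}$$
For $t=T+1$ this is the subgradient inequality.

Let $t\le T$. Fix $H_t$, $r$ and $r'$, and let $y$ attain the minimum in (3) at $r'$. In iteration $k$, apply the induction hypothesis at the stock $x^k$ with the comparison point $y+x^k-m^k\in\mathcal A$. The vector $m^k$ is determined before the recursive call. Taking expectations therefore gives
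$$E\big[J_{t+1}(x^k)+(g^k)^{\top}(y-m^k)\big]\le EV_{t+1}(y+x^k-m^k)+(T-t)\Delta_K .$$

Given $z^k$, the vector $x^k-m^k$ is a rounding error. It is independent of the sampled $\omega_{t+1}$ and is fixed by $P$. Apply Lemma 3 to the convex function $w\mapsto V_{t+1}(y+Pw)$ to get
$$E\big[J_{t+1}(x^k)+(g^k)^{\top}(y-m^k)\big]\le EV_{t+1}(y+\kappa P\varepsilon)+(T-t)\Delta_K. \tag{10}$$

On the other hand, Lemma 4 and the definition of $p$ give, for every outcome,
$$\frac1K\sum_k\big[c(z^k)+(g^k)^{\top}m^k\big]\le h(r)+\Delta_K\le C_t(r',y)+\bar g^{\top}y-p^{\top}(r'-r)+\Delta_K. \tag{11}$$
Add the expectation of (11) to the average of (10) over $k$. All terms containing $g^k$ cancel. Since the decision is a uniformly chosen iterate,
$$J_t(r)=\frac1K\sum_kE\big[c(z^k)+J_{t+1}(x^k)\big].$$
This proves (9). Taking $t=1$ and $r'=r$ bounds the cost. For the stated choice of $\rho$ we have $\rho R\le G$, and the estimate of $\Delta_K$ follows. □

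**Remark.** The proof of Lemma 2 also gives $Ee^{a^{\top}W}\le\prod_i\cosh(4a_i)$. A recent comparison theorem of Bednorz and Martynek [22, Theorem 2.3], based on work of Zhao, then permits the explicit value $\kappa=256\sqrt3$. We do not use this value.

## 3. Application for repositioning problems with Poisson demand

We now turn Theorem 1 into a relative bound. The idea is that an error of $\pm\kappa$ units is no worse than the randomness of a constant number of extra customers per location.

**Demands.** The net demands $\omega_t=D_t$, for $t=2,\dots,T+1$, are independent. Each is a finite sum $\sum_vN_{t,v}\,v$, where the $v$ are integer vectors and the counts $N_{t,v}$ are independent Poisson variables. We assume one of the following at every stage.

**(B.1)** The system is open, and each vector $e_i$ has rate at least $\lambda>0$.

**(B.2)** The system is closed, and every $v$ has coordinate sum zero. For a fixed probability vector $\pi$, the vector $e_i-e_j$ has rate at least $\lambda\pi_j$ for all $i\ne j$.

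In (B.2), the vector $e_i-e_j$ represents a laden move from $i$ to $j$. The condition covers rates that are the product of an origin weight and a destination weight, like the mean demands in the container instances of [1].

**Costs.** The first-stage network is arbitrary, subject to (A.1) and $C_1\ge0$. For $2\le t\le T$, the stage cost is $\phi_t(x_{t-1}-D_t,x_t)$. Here $\phi_t$ is the optimal flow cost in a deterministic, connected, uncapacitated network with nonnegative costs and no other supplies. The network contains the outside node exactly when the system is open. Every arc has an opposite arc that costs at most $\beta$ times as much. A pair of opposite arcs can represent transport, or holding and shortage costs. Negative stock represents leased or backlogged units.

Each $\phi_t$ is finite, convex and positively homogeneous on the subspace of admissible arguments. Reversing a flow shows that
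$$0\le\phi_t(-v)\le\beta\phi_t(v). \tag{12}$$
The recourse is $Q(x)=\phi_{T+1}(x-D_{T+1})$, where $\phi_{T+1}$ is any finite, convex, positively homogeneous function on $\mathbb R^n$ satisfying (12). An example is the expected transshipment cost on a random uncapacitated network with asymmetry at most $\beta$.

Let $F_B^*$ be the optimal cost over fractional policies with $\|x_t\|_\infty\le B$ for $2\le t\le T$, and assume that such a policy exists. This bound serves only to keep the flow problems bounded. For $T=1$ it is absent, and $F_B^*$ is the optimum of the continuous two-stage program.

**Theorem 3.** *There is an absolute constant $\mu$ with the following property. In the model of this section, put $s=\mu/\lambda$ and run DiSHLA with the stock bound $\lceil(1+2s)B\rceil$ at stages $2,\dots,T$. Its expected cost is at most*
$$\Big(1+\frac{(1+\beta)\mu}{\lambda}\Big)F_B^*+T\Delta_K .$$

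**Proof.** Assumptions (A.1)–(A.3) hold, so it suffices to bound $V_1$. Take $P=I$ under (B.1) and $P=I-\pi\mathbf 1^{\top}$ under (B.2). We use standard properties of the convex order. It is preserved by linear maps, by forming vectors with independent coordinates, and by adding the same independent vector to both sides. Conditional expectation decreases a vector in this order.

*Signs are dominated by extra customers.* By the central limit theorem, we can choose $\mu$ so that a Poisson variable $\Pi$ of mean $\mu$ satisfies $\min_aE|\Pi-a|\ge\kappa$. Let a fair sign $\varepsilon_1$ indicate whether $\Pi$ lies in the upper or lower half of its distribution, randomizing at a median $a$. Then
$$E[\Pi-\mu\mid\varepsilon_1]=\varepsilon_1E|\Pi-a|,$$
so $\kappa\varepsilon_1\le_{cx}\Pi-\mu$.

Fix $D=D_t$. Let $D'$ be an independent demand with all rates multiplied by $s$. We claim that
$$\kappa P\varepsilon\le_{cx}D'-ED'. \tag{13}$$
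Under (B.1), $D'$ is a vector of independent Poisson$(\mu)$ variables plus an independent remainder, which gives (13).

Under (B.2), $D'$ is $\sum_{i,j}\Pi_{ij}(e_i-e_j)$ plus an independent remainder, where the $\Pi_{ij}$ are independent Poisson$(\mu\pi_j)$. The row sums $\Pi_i$ are independent Poisson$(\mu)$. Given the row sums, the double sum has conditional mean $P(\Pi_1,\dots,\Pi_n)^{\top}$. This gives (13) again.

*Extra customers are dominated by a dilation.* For an integrable random vector $U$, write
$$\widetilde U=U+s(U-EU).$$
Condition on the combined counts of $D$ and $D'$ for each vector $v$. The conditional mean of $D$ is $(D+D')/(1+s)$. Hence the conditional mean of $\widetilde D$ is $D+D'-ED'$. Together with (13) and the symmetry of $\varepsilon$, this gives
$$D_t-\kappa P\varepsilon\le_{cx}\widetilde D_t. \tag{14}$$

*Dilating a policy costs little.* Since the demands are independent, $V_t(r)=\Psi_t(r-D_t)$ for $t\ge2$, where $\Psi_t$ is deterministic and convex. By (14),
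$$EV_{t+1}(y+\kappa P\varepsilon)\le E\Psi_{t+1}(y-\widetilde D_{t+1})\qquad(y\in\mathcal A). \tag{15}$$

Take a fractional policy $(x_t)$ with stock bound $B$. Then $\widetilde x_1=x_1$, because $x_1$ is deterministic. For $t\ge2$, the vector $\widetilde x_t$ depends only on $H_t$, lies in $\mathcal A$, and satisfies $\|\widetilde x_t\|_\infty\le(1+2s)B$.

Put $u_t=(x_{t-1}-D_t,x_t)$ for $2\le t\le T$, and $u_{T+1}=x_T-D_{T+1}$. Choose $y=\widetilde x_t$ in (3) and apply (15), successively for $t=1,\dots,T$. The result is
$$V_1\le C_1(x_1)+\sum_{t=2}^{T+1}E\phi_t(\widetilde u_t).$$
Finally, sublinearity, (12) and Jensen's inequality give
$$E\phi_t(\widetilde u_t)\le(1+s)E\phi_t(u_t)+s\phi_t(-Eu_t)\le(1+s+s\beta)E\phi_t(u_t).$$
Use $C_1\ge0$ and take the infimum over policies. □

The bound is relative to the optimal cost itself. It therefore remains meaningful when pooling makes that cost far smaller than the number of locations.

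## 4. Worst-case instances for performance analysis

Both families below are open two-stage instances of Section 3 with $\beta=1$ and zero first-stage cost. We write $F(x)=EQ(x)$.

### 4.1 Optimality of the order of the ratio

**Theorem 4.** *Fix $\lambda\ge1$. For two-stage instances satisfying (B.1) with $\beta=1$, it is NP-hard to find an integer decision whose cost is within a factor $1+1/(1500\lambda)$ of the integer optimum.*

**Proof.** Take a graph with $m\ge1$ edges. Create a location with stock in $[0,1]$ for each vertex, and one more location $o$ with stock fixed at $-1$. At every location, requests and returns arrive independently at rate $\lambda$ each. Put
$$\phi_2(r)=\frac1m\sum_{\text{edges }ij}|r_i+r_j+r_o| .$$
This is an expected network recourse cost. A random edge $ij$ is drawn. The locations $i,j,o$ pool their stock and trade with the outside at unit cost, while all other locations trade for free.

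The sum $\Sigma=D_i+D_j+D_o$ is a difference of two independent Poisson$(3\lambda)$ variables. Let $b=E|\Sigma|$ and $p=\Pr(\Sigma=0)$. By symmetry, $E|\Sigma\pm1|=b+p$. If $\operatorname{cut}(x)$ is the fraction of edges cut by an integer decision $x$, then
$$F(x)=b+p\,(1-\operatorname{cut}(x)).$$

We have $b\le\sqrt{6\lambda}$. By Chebyshev's inequality, a Poisson$(3\lambda)$ variable has mass at least $3/4$ on at most $8\sqrt\lambda$ integers. The Cauchy–Schwarz inequality gives $p\ge9/(128\sqrt\lambda)$, so $b/p\le35\lambda$.

Let $c^*\ge\frac12$ be the maximum cut fraction. A decision with the stated ratio satisfies
$$c^*-\operatorname{cut}(x)\le\frac{35\lambda+1/2}{1500\lambda}\le\frac{c^*}{20}.$$
Approximating the maximum cut within any constant factor greater than $16/17$ is NP-hard [23], and $19/20>16/17$. □

### 4.2 Analysis of convergence performance without dithering

Let $n$ be even and $\lambda\in\{\frac32,\frac52,\dots\}$. Take $\mathcal X=[0,2\lambda]^n$, independent Poisson$(\lambda)$ demands, and
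$$Q(x)=\gamma\sum_i|x_i-D_i|+\Big|\sum_i(x_i-D_i)\Big| .$$
This is the recourse cost of a star whose spokes cost $\gamma$ and whose hub trades with the outside at unit cost.

Use the convention $\operatorname{sgn}0=1$. The function $b(u)=E\operatorname{sgn}(u-D_i)$ is strictly increasing on $\{0,\dots,2\lambda\}$. Let $b_*$ be its smallest increment, and set $\gamma=b_*/(100n^2)$.

Run Steps 2–4 indefinitely with $\xi^k=0$ and the subgradients
$$g^k_i=\gamma\operatorname{sgn}(x^k_i-D_i)+\operatorname{sgn}\sum_j(x^k_j-D_j).$$
Let $\widehat q^k$ be the subgradient of least norm. It satisfies the first-order optimality condition used in the analysis of [1].

**Theorem 5.** *On this instance, the integer optimum is at most $2\sqrt{n\lambda}$. For every $\rho>0$, every $z^0\in\mathbb R^n$, and all deterministic nonincreasing step sizes $\alpha_k\in(0,1]$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, the SHLA iterates satisfy*
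$$\liminf_{K\to\infty}\frac{\sum_{k<K}\alpha_kEF(x^k)}{\sum_{k<K}\alpha_k}\ge\frac n5 .$$

**Proof.** Give half the locations $\lambda-\frac12$ units and the others $\lambda+\frac12$. The cost is at most $\sqrt{n\lambda}+\gamma n(\sqrt\lambda+\frac12)\le2\sqrt{n\lambda}$. Call an integer vector *flat* if all its coordinates are equal. By Jensen's inequality, a flat vector costs at least $n/2$. We show that the iterates are often flat.

Put $\eta_k=\alpha_k/\rho$, and let $[u]$ be the projection of $u$ onto $[-\frac12,2\lambda+\frac12]$. Each $x_i^k$ is a nearest feasible integer to $z_i^k$, and (4) becomes
$$z_i^{k+1}=(1-\alpha_k)z_i^k+\alpha_k[z_i^k]-\eta_kg_i^k. \tag{16}$$
Discard finitely many iterations so that $\alpha_k\le\frac12$ and $\eta_k\le\frac14$.

Fix $i\ne j$ and put $d_k=z_i^k-z_j^k$. Let $\mathcal E^k_{ij}$ be the event that $x_i^k\ne x_j^k$ and $|d_k|\ge\eta_k/2$. The first two terms of (16) turn $d_k$ into a number $d'_k$ of the same sign, with $|d_k|/2\le|d'_k|\le|d_k|$. The hub term cancels in $g_i^k-g_j^k$. Thus $|d_{k+1}-d'_k|\le2\gamma\eta_k$, and the conditional mean of $d_{k+1}-d'_k$ is
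$$-\gamma\eta_k\big(b(x_i^k)-b(x_j^k)\big).$$
Its product with $d'_k$ is nonpositive.

Consider $\Lambda_k(d)=\sqrt{d^2+\eta_k^2}$. We have $\Lambda_k''\le1/\eta_k$ and $\Lambda_{k+1}\le\Lambda_k$. On $\mathcal E^k_{ij}$ we also have $|\Lambda_k'(d'_k)|\ge\frac15$. Taylor's formula gives
$$E\Lambda_{k+1}(d_{k+1})\le E\Lambda_k(d_k)-\tfrac15\gamma b_*\eta_k\Pr(\mathcal E^k_{ij})+2\gamma^2\eta_k .$$
Summing over $k$, the $\alpha$-weighted averages of $\Pr(\mathcal E^k_{ij})$ have upper limit at most $10\gamma/b_*=1/(10n^2)$. For the union $\mathcal E^k$ over all pairs, the upper limit is at most $1/20$.

Suppose that $\mathcal E^k$ does not occur and $x^k$ is not flat. Then $x^k$ takes exactly two values $a$ and $a+1$, and every $z_i^k$ is within $\eta_k/2$ of $a+\frac12$. The update (16) moves all coordinates in the same direction, by amounts between $(1-\gamma)\eta_k$ and $(1+\gamma)\eta_k$. They all land on the same side of $a+\frac12$, at distance less than one. Hence $x^{k+1}$ is flat.

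With $\theta_k=\Pr(x^k\text{ is flat})$, we conclude that $\theta_k+\theta_{k+1}\ge1-\Pr(\mathcal E^k)$. Since $\sum_k(\alpha_k-\alpha_{k+1})\le1$, the weighted averages of $\theta_k$ have lower limit at least $19/40$. The weighted average cost therefore has lower limit at least $19n/80\ge n/5$. □

SHLA thus loses a factor of at least $\frac1{10}\sqrt{n/\lambda}$. For $n>100\lambda$ its iterates cannot converge almost surely to an optimum, although (2) has the strictly increasing slopes required in [1, Theorem 3]. On the same instance, Theorem 3 gives DiSHLA the ratio $1+2\mu/\lambda$ for every $n$, up to the learning error.

## 5. Conclusion

A method that learns only separable piecewise linear functions and solves only integer flow problems can be provably accurate on nonseparable multistage programs. The reason lies in the network. A change in one slope moves at most one unit, and these effects are symmetric between locations. After dithering, the rounding error is therefore dominated by bounded independent noise. For the Poisson repositioning model of Section 3, this gives the ratio $1+O(\beta/\lambda)$ uniformly in the network and the horizon, and the order in $\lambda$ is optimal unless P = NP.

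The results have three limitations. The constants $\kappa$ and $\mu$ obtained here are large. The guarantee concerns the expected cost of a randomly chosen iterate, not the last iterate. Finally, the effort grows like $K^T$, so the nested procedure is efficient only for a fixed number of stages.

## References

[1] Zhou S, Cai M, Zhuo X. Approximate dynamic programming: An efficient machine learning algorithm. Book chapter

[2] Zhou S, Zhang H, Shi N, Xu Z, Wang F. A new convergent hybrid learning algorithm for two-stage stochastic programs. European Journal of Operational Research. 2020;**283**(1):33-46

[3] Godfrey GA, Powell WB. An adaptive dynamic programming algorithm for dynamic fleet management I: Single period travel times. Transportation Science. 2002;**36**(1):21-39

[4] Powell WB, Ruszczyński A, Topaloglu H. Learning algorithms for separable approximations of discrete stochastic optimization problems. Mathematics of Operations Research. 2004;**29**(4):814-836

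[5] Cheung RK, Powell WB. SHAPE: A stochastic hybrid approximation procedure for two-stage stochastic programs. Operations Research. 2000;**48**(1):73-79

[6] Van Slyke RM, Wets RJ-B. L-shaped linear programs with applications to optimal control and stochastic programming. SIAM Journal on Applied Mathematics. 1969;**17**(4):638-663

[7] Pereira MVF, Pinto LMVG. Multi-stage stochastic optimization applied to energy planning. Mathematical Programming. 1991;**52**:359-375

[8] Zou J, Ahmed S, Sun XA. Stochastic dual dynamic integer programming. Mathematical Programming. 2019;**175**:461-502

[9] Lan G, Zhou Z. Dynamic stochastic approximation for multi-stage stochastic optimization. Mathematical Programming. 2021;**187**:487-532

[10] Kalai A, Vempala S. Efficient algorithms for online decision problems. Journal of Computer and System Sciences. 2005;**71**(3):291-307

[11] Abernethy J, Lee C, Sinha A, Tewari A. Online linear optimization via smoothing. In: Conference on Learning Theory; 2014

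[12] Chekuri C, Vondrák J, Zenklusen R. Dependent randomized rounding via exchange properties of combinatorial structures. In: IEEE Symposium on Foundations of Computer Science; 2010

[13] Epstein B, Ma W. Optimizing inventory placement for a downstream online matching problem. 2024. arXiv:2403.04598

[14] Romeijnders W, van der Vlerk MH, Klein Haneveld WK. Convex approximations for totally unimodular integer recourse models: A uniform error bound. SIAM Journal on Optimization. 2015;**25**(1):130-158

[15] Murota K. Discrete Convex Analysis. Philadelphia: SIAM; 2003

[16] Talagrand M. Regularity of Gaussian processes. Acta Mathematica. 1987;**159**:99-149

[17] Bednorz W, Latała R. On the boundedness of Bernoulli processes. Annals of Mathematics. 2014;**180**:1167-1203

[18] Liu J. Simple and sharp generalization bounds via lifting. 2025. arXiv:2508.18682

[19] van Handel R. On the subgaussian comparison theorem. 2025. arXiv:2512.18588

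[20] Lyons R, Peres Y, Schramm O. Minimal spanning forests. Annals of Probability. 2006;**34**(5):1665-1692

[21] Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford: Oxford University Press; 2013

[22] Bednorz W, Martynek R. Weak domination and convex order for Rademacher series. 2026. arXiv:2612.36381

[23] Håstad J. Some optimal inapproximability results. Journal of the ACM. 2001;**48**(4):798-859
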